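# Approximate Differential Privacy Refutation via Localized Polynomial Submartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Goharshady and Žikelić recently gave a sound and complete martingale rule for refuting pure differential privacy (DP). Their completeness proof uses arbitrary Borel functions. Their algorithm is guaranteed to succeed only if the program has a bounded invariant and a polynomial witness happens to exist. We show that such a witness can fail to exist even for a program that reveals its input with certainty. We then give a new rule, which applies to $(\epsilon,\delta)$-DP and for which polynomial witnesses are complete. Completeness holds for almost-surely terminating programs with semialgebraic guards and updates, provided that each noise distribution is atomless or integer-valued and is determined by its moments. Inputs, noise and expected running time may be unbounded, and equality tests may succeed with positive probability. For such programs with rational coefficients and computable noise moments, we obtain a template-based algorithm that refutes every false privacy claim with rational parameters. The existence result extends to Rényi DP, and to programs using $\exp$ and $\log$ if the witness predicates may use them too.

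## 1 Introduction

*Differential privacy.* Let $\mu_{\mathbf x}$ be the output distribution of a probabilistic program on input $\mathbf x$. The program is $(\epsilon,\delta)$-differentially private [3] if

$$\mu_{\mathbf x^1}(A)\le e^\epsilon\mu_{\mathbf x^2}(A)+\delta \tag{1}$$

for all similar inputs $\mathbf x^1,\mathbf x^2$ and all events $A$. The case $\delta=0$ is called $\epsilon$-DP. Privacy arguments are easy to get wrong, so one wants methods that automatically prove a false claim to be false.

*Refutation of differential privacy.* Checking DP is undecidable [4]. The best guarantee that a general refutation method can offer is therefore to succeed on every program that violates (1).

The SuperDP method of Chatterjee, Goharshady and Žikelić [1] looks for two inputs and a function $f\ge0$ with $\mathbb E_{\mathbf x^1}[f]>e^\epsilon\,\mathbb E_{\mathbf x^2}[f]$. It bounds the two expectations by a submartingale and a supermartingale. The main theorem of [1] says that an almost-surely (a.s.) terminating program violates $\epsilon$-DP if and only if such a witness exists among Borel functions. The accompanying algorithm searches among polynomials.

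In another line of work, Bhusal, Chadha, Sistla and Viswanathan [5] show that violations of $(\epsilon,\delta)$-DP are recursively enumerable for loop-free programs with linear arithmetic, Gaussian or Laplace noise, and finite input and output domains.

*Limitations of previous approaches.* These results leave three gaps.

1. *Conditional completeness.* The guarantee for the algorithm of [1] assumes that a polynomial witness exists. It also assumes a bounded invariant, which excludes Laplace and Gaussian noise.
2. *Privacy notion.* The rule of [1] treats only $\delta=0$. Its extension to $(\epsilon,\delta)$-DP is posed there as an open problem.
3. *Program class.* Non-polynomial arithmetic is left open in [1]. Unbounded loops, nonlinear arithmetic and real-valued domains are left open in [5].

*Our contributions.* We address all three gaps for the refutation problem. Call a noise distribution *admissible* if it is atomless or integer-valued and is determined by its moments. Uniform, Laplace and Gaussian noise are admissible, as are the discrete Laplace and Gaussian distributions.

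1. *Theory: a rule whose polynomial witnesses are complete* (Theorem 4.5). Our rule for $(\epsilon,\delta)$-DP is sound for all programs and complete for a.s. terminating ones. If the program is also semialgebraic with admissible noise, the witness can be chosen to consist of polynomials, and their number depends only on the numbers of locations and variables. Over any other o-minimal structure, the functions in the witness remain polynomial and its predicates are definable.
2. *Automation: an algorithm that finds every violation* (Theorem 5.1). The algorithm applies to a.s. terminating semialgebraic programs with rational data and admissible noise whose moments are computable. It needs no supplied invariant, no boundedness and no optional-stopping condition. Each fixed degree is handled in PSPACE, as in [1].
3. *Separation and necessity* (Propositions 2.1 and 6.1). The polynomial witnesses of [1] are incomplete on this class. Without a.s. termination no complete algorithm exists, and without moment determinacy our polynomial witnesses are incomplete.

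## 2 Overview

In both examples below the secret is $x\in\{0,1\}$, all other variables start at $0$, the two inputs are similar to each other, and the output is `out`.

**Example (Parity).**

```
start: j := 0; a := 1; b := 1/2; c := x
       while prob(1/2):
           toss j fair coins; if one shows tails, goto start
           j := j+1; a := 2a; b := b/2; c := 1-c
       if c = 0 then out := a else out := b
```

The output is $2^k$ for an integer $k\equiv x\pmod 2$, so it determines $x$. The program violates $(\epsilon,\delta)$-DP for every $\epsilon$ and every $\delta<1$.

**Example (Tie).**

```
l1: if prob(1/2) goto l4
l2: z := Uniform(0,1)
l3: skip
l4: if z = 0 then out := x
```

The output is $1$ with probability $x/2$. The program violates $(\epsilon,\delta)$-DP for every $\epsilon$ and every $\delta<1/2$.

*Why a new rule is needed.* A witness in [1] consists of similar inputs, a function $f\ge0$ on outputs, and state functions $L_f,U_f$ that vanish on termination. At reachable states, $L_f+f$ must not decrease in expectation and $U_f+f$ must not increase. Optional-stopping conditions ensure that their initial values bound $\mathbb E[f]$ from below and above. Finally, the initial value of $L_f+f$ on $\mathbf x^1$ must exceed $e^\epsilon$ times that of $U_f+f$ on $\mathbf x^2$.

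**Proposition 2.1** (Proof in Appendix C). *For every $\epsilon\ge0$, Parity has no witness in the sense of [1] with polynomial $f$, and Tie has no such witness with continuous $L_f$ and $U_f$.*

*Our approach: localization.* A violation of (1) is a strict inequality, so it survives the loss of a set of runs of small probability. Our certificates are allowed to give up on such runs. A certificate has a function $W$ and a predicate $J$, and it is constrained only at states of $J$ where $W>0$. The condition $W>0$ discards runs that are long or reach large values, which deals with Parity. The predicate $J$ need not be an invariant. It can separate the runs with $z=0$ from those with $z$ close to $0$, which deals with Tie.

The difficulty is to make $W$ a single polynomial at each location. A loop may visit one location with distributions supported on sets of different dimensions, and the probability of an output event may jump on each of these sets. We show that one set of each dimension suffices, and that a continuous certificate can be built on disjoint compact parts of them.

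*Novelty and limitations.* The extension to $\delta>0$ with Borel witnesses is straightforward. The main result is the completeness of polynomial witnesses. Our results are theoretical: we report no implementation, and the degree needed has no computable bound. We do not address DP verification.

## 3 Preliminaries

### 3.1 Probabilistic Programs

As in [1], a program is a probabilistic control-flow graph (pCFG). It has a finite set $L$ of locations, including an initial location $\ell_{in}$ and an absorbing terminal location $\ell_{out}$. It has $n$ real variables, some designated as outputs, and a set of inputs $\theta_{in}\subseteq\mathbb R^n$.

A transition has a source location, a Borel guard, a distribution over successor locations, and an update. The update does nothing, assigns a Borel function of the variables to one variable, or samples one variable from a fixed distribution $\nu$. Exactly one transition is enabled at each state.

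We assume that each sampling transition has a single successor location, its *landing location*, which is neither initial nor terminal and is entered by no other transition. Inserting a `skip` after each sampling instruction achieves this without changing the output distributions.

*States and outcomes.* The state space is $S=L\times\mathbb R^n$. Distances are Euclidean within a location and infinite between locations. The *outcomes* at a non-terminal state $s$ are:

- the successor locations of positive probability, if the enabled transition does not sample;
- all integers, if it samples from an integer-valued distribution;
- all reals, if it samples from any other distribution.

We write $s^\omega$ for the successor of $s$ under outcome $\omega$, and $P\varphi(s)=\mathbb E_\omega[\varphi(s^\omega)]$. A function on $S$ is *polynomial* if it is a polynomial at each location. The probability of terminating with output in $A$ on input $\mathbf x$ is $\mu_{\mathbf x}(A)$. The program is *a.s. terminating* if every $\mu_{\mathbf x}$ has total mass $1$.

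*Tame programs.* An expansion $\mathcal R$ of the ordered real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with parameters, is a finite union of points and intervals [16]. Definable sets are then Borel. The real field itself is o-minimal, and its definable sets are the semialgebraic sets. Its expansion $\mathbb R_{\exp}$ by the exponential function is also o-minimal [18].

**Definition 3.1** (Tame program). A pCFG is *tame* if:

- **(T1)** its guards and update functions are definable in one o-minimal expansion $\mathcal R$ of the real field;
- **(T2)** each sampling distribution is atomless or integer-valued, and is *determinate*: all its moments are finite, and no other distribution on $\mathbb R$ has the same moments.

It is *semialgebraic* if (T1) holds for the real field.

Every distribution with $\mathbb E[e^{c|Z|}]<\infty$ for some $c>0$ is determinate, by Carleman's criterion [21]. Condition (T2) concerns only the primitive samples. For instance, a tame program can produce Cauchy noise as a quotient of two Gaussian samples.

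### 3.2 Differential Privacy

**Definition 3.2.** Let $\Phi\subseteq\theta_{in}\times\theta_{in}$ be a similarity relation and let $\epsilon,\delta\ge0$. A pCFG is *$(\epsilon,\delta)$-DP* if (1) holds for all $(\mathbf x^1,\mathbf x^2)\in\Phi$ and all Borel sets $A$ of outputs.

*Problem statement.* Given a pCFG, $\Phi$, $\epsilon$ and $\delta$, find similar inputs and a finite proof that (1) fails for them.

## 4 Sound and Complete Proof Rule for Approximate Differential Privacy Refutation

### 4.1 Localized Submartingales

**Definition 4.1** (Localized submartingale). Let $W:S\to\mathbb R$ and $J\subseteq S$ be Borel, and let $\eta>0$. A state $s$ is *active* if $s\in J$ and $W(s)>0$. The triple $(W,J,\eta)$ is a *localized submartingale (LSM)* for a Borel set $A$ of outputs if every active state $s$ satisfies:

- **(L1)** *Bound.* $W(s)\le1$.
- **(L2)** *Target.* If $s$ is terminal, its output lies in $A$.
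- **(L3)** *Relative invariance.* If $s$ is non-terminal, then $s^\omega\in J$ for every outcome $\omega$ with $W(s^\omega)>0$.
- **(L4)** *Expected increase.* If $s$ is non-terminal, then $PW(s)$ is finite and $PW(s)\ge W(s)+\eta$.

The LSM *certifies $c$ on input $\mathbf x$* if $(\ell_{in},\mathbf x)$ is active and $W(\ell_{in},\mathbf x)\ge c$.

Requiring progress only on a level set is an idea from reach-avoid supermartingales [9] and stochastic invariants [10, 11]. Note that (L4) takes the expectation of $W$ itself, with no truncation. For polynomial $W$ it therefore depends only on finitely many moments of the noise.

**Lemma 4.2** (Soundness of LSMs). *In any pCFG, if an LSM for $A$ certifies $c$ on $\mathbf x$, then $\mu_{\mathbf x}(A)\ge c$.*

*Proof.* Let $w$ equal $W$ on active states and $0$ elsewhere, so that $0\le w\le1$. If $s$ is active and non-terminal, (L3) gives $w(s^\omega)\ge W(s^\omega)$ for every $\omega$. Hence $Pw(s)\ge w(s)+\eta$.

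Let $s_0,s_1,\dots$ be the run, and let $T$ be the first time at which it is terminal or inactive. For every $t$,

$$w(s_0)+\eta\,\mathbb E[\min(T,t)]\le\mathbb E[w(s_{\min(T,t)})]\le1 .$$

Thus $T<\infty$ a.s., and bounded convergence gives $c\le w(s_0)\le\mathbb E[w(s_T)]$. By (L2), $w(s_T)=0$ unless $s_T$ is terminal with output in $A$. ∎

The following converse is the technical core of the paper. It assumes nothing about termination.

**Theorem 4.3** (Polynomial LSMs, Proof in Appendix A). *Consider a tame pCFG over $\mathcal R$, a definable set $A$ of outputs, an input $\mathbf x$, and a number $c$ with $0<c<\mu_{\mathbf x}(A)$. Then $c$ is certified on $\mathbf x$ by an LSM $(W,J,\eta)$ for $A$ in which $W$ is polynomial, $\{W>0\}$ is bounded, and $J$ is definable.*

*If $\mathcal R$ is the real field, then $J$ can be taken to be a conjunction of $n$ non-strict polynomial inequalities at each location.*

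*Proof sketch.* Almost surely, each state of the run is a generic point of one of countably many definable sets, and finitely many of these sets capture enough probability. If a state moves slightly within its set, starting from a generic point, its guards do not change and its successors stay in their sets. This stability lets us build a certificate that is continuous on disjoint compact pieces, one for each dimension. We extend it continuously to $S$ and approximate it from below by a polynomial. The predicate $J$ removes the states added by the extension.

### 4.2 Proof Rule

The rule bounds both error probabilities of a test, following the hypothesis-testing view of DP [25].

**Definition 4.4** (Witness). A *witness for $(\epsilon,\delta)$-DP refutation* consists of inputs $\mathbf x^1,\mathbf x^2$, a Borel function $f$ on outputs, and triples $(W_i,J_i,\eta_i)$ for $i=1,2$, such that:

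- **(R1)** $(\mathbf x^1,\mathbf x^2)\in\Phi$;
- **(R2)** $(W_1,J_1,\eta_1)$ is an LSM for $\{f>0\}$ in which $(\ell_{in},\mathbf x^1)$ is active;
- **(R3)** $(W_2,J_2,\eta_2)$ is an LSM for $\{f\le0\}$ in which $(\ell_{in},\mathbf x^2)$ is active;
- **(R4)** $W_1(\ell_{in},\mathbf x^1)>e^\epsilon\big(1-W_2(\ell_{in},\mathbf x^2)\big)+\delta$.

**Theorem 4.5** (Soundness and completeness, Proof in Appendix B). *Consider a pCFG, an arbitrary similarity relation, and $\epsilon,\delta\ge0$.*

1. *(Soundness) If a witness exists, the pCFG is not $(\epsilon,\delta)$-DP.*
2. *(Completeness) If the pCFG is a.s. terminating and not $(\epsilon,\delta)$-DP, a witness exists.*
3. *(Polynomial completeness) If it is also tame, there is a witness in which $f,W_1,W_2$ are polynomial, the sets $\{W_i>0\}$ are bounded, and $J_1,J_2$ are definable. If it is tame and semialgebraic, each $J_i$ can moreover be taken to be a conjunction of $n$ non-strict polynomial inequalities at each location.*

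**Example 4.6** (Witness for Tie). Take $x^1=1$, $x^2=0$, $f=\mathit{out}-\frac12$ and $\eta_1=\eta_2=\eta<\frac14$, with the following constant functions.

| | $l_1$ | $l_2$ | $l_3$ | $l_4$ | $\ell_{out}$ |
|---|---|---|---|---|---|
| $W_1$ | $(1-3\eta)/2$ | $0$ | $0$ | $1-\eta$ | $1$ |
| $W_2$ | $1-4\eta$ | $1-3\eta$ | $1-2\eta$ | $1-\eta$ | $1$ |

Let $J_1$ be $\mathit{out}=1$ at $\ell_{out}$ and $x=1\wedge z=0$ elsewhere. Let $J_2$ be $x=0\wedge\mathit{out}=0$ everywhere. Condition (R4) reads $(1-3\eta)/2>4\eta e^\epsilon+\delta$, which holds for small $\eta$ whenever $\delta<\frac12$. Note that $J_1$ is not an invariant: half of the runs violate it.

*Rényi differential privacy.* For $\alpha>1$, a program is *$(\alpha,\epsilon)$-RDP* [24] if $D_\alpha(\mu_{\mathbf x^1}\|\mu_{\mathbf x^2})\le\epsilon$ for all similar inputs. By [23], the Rényi divergence satisfies

$$e^{(\alpha-1)D_\alpha(\mu\|\mu')}=\sup\sum_i\mu(A_i)^\alpha\mu'(A_i)^{1-\alpha}, \tag{2}$$

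where the supremum is over finite Borel partitions. A term is $0$ if $\mu(A_i)=0$, and is $\infty$ if $\mu'(A_i)=0<\mu(A_i)$.

**Corollary 4.7** (Proof in Appendix B). *A tame a.s. terminating pCFG is not $(\alpha,\epsilon)$-RDP if and only if there are similar inputs $\mathbf x^1,\mathbf x^2$, a polynomial $f$, and numbers $a_1,\dots,a_m,b_1,\dots,b_m\ge0$ such that*

$$\sum_j b_j<1,\qquad \sum_i a_i^\alpha\Big(1-\sum_{j\ne i}b_j\Big)^{1-\alpha}>e^{(\alpha-1)\epsilon},$$

*and each nonzero $a_i$ (resp. $b_i$) is certified on $\mathbf x^1$ (resp. $\mathbf x^2$) by an LSM for $\{|f-i|<\frac12\}$ of the form in Theorem 4.3.*

## 5 Automated Algorithm for Approximate Differential Privacy Refutation

*Algorithm assumptions.* The pCFG is tame and semialgebraic. Its guards, the graphs of its update functions, $\theta_{in}$ and $\Phi$ are given by quantifier-free formulas with rational coefficients. The branching probabilities, $\epsilon$ and $\delta$ are rational. The moments of each sampling distribution can be computed to any requested precision.

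*Algorithm outline.* For $D=1,2,\dots$, the algorithm performs three steps.

*Step 1: Templates.* Introduce unknowns for $\mathbf x^1,\mathbf x^2,\eta_1,\eta_2$. Introduce unknown coefficients for polynomials of degree at most $D$: one polynomial for $f$, and, for each $i\in\{1,2\}$ and $\ell\in L$, one for $W_i(\ell,\cdot)$ and $n$ polynomials $g_{i,\ell,1},\dots,g_{i,\ell,n}$. The predicate $J_i$ at $\ell$ is $\bigwedge_k g_{i,\ell,k}\ge0$.

*Step 2: Constraints.* Write $\eta_1,\eta_2>0$ and (R1)–(R4) as a formula, quantifying universally over states and over the new value of an updated variable. Make three changes so that the formula is semialgebraic over $\mathbb Q$.

- Replace $e^\epsilon$ by a rational number in $[e^\epsilon,e^\epsilon+2^{-D}]$.
- At a sampling transition, $PW_i(s)=\sum_{k\le D}c_k(s)m_k$, where $m_k$ is the $k$-th moment and $c_k$ is a polynomial in $s$ and the unknowns. Enclose each $m_k$ in a rational interval of length at most $2^{-D}$, and require (L4) for all values in these intervals.
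- At an integer-valued sampling transition, require (L3) for all real $\omega$ with $\omega\in\{-D,\dots,D\}$ or $|\omega|>D$.

Quantifying existentially over the unknowns gives an $\exists\forall$ sentence $\Psi_D$.

*Step 3: Solving.* Decide $\Psi_D$. If it is true, report a violation and return a solution in real algebraic numbers. Otherwise continue with $D+1$.

**Theorem 5.1** (Soundness, completeness, complexity, Proof in Appendix D). *Under the algorithm assumptions:*

1. *(Soundness) Any returned solution is a witness, so the pCFG is not $(\epsilon,\delta)$-DP.*
2. *(Completeness) If the pCFG is a.s. terminating and not $(\epsilon,\delta)$-DP, the algorithm halts.*
3. *(Complexity) For fixed $D$, the sentence $\Psi_D$ can be decided in space polynomial in the size of the input and of the rational approximations in Step 2.*

*A variant of the algorithm remains sound and complete for detecting violations if the semialgebraic formulas in the input are replaced by parameter-free formulas over an o-minimal expansion $\mathcal R$ of the real field whose first-order theory is decidable.*

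The last statement applies to $\mathbb R_{\exp}$ if Schanuel's conjecture holds [19]. Theorem 4.5 applies to $\mathbb R_{\exp}$ without that conjecture.

**Remark.** Sparse Vector and Noisy Max, for any fixed number of queries and rational parameters, satisfy the assumptions. The tool of [1] times out on them, which is attributed there to branching probabilities that polynomial templates cannot capture. In our rule, every false $(\epsilon,\delta)$-DP claim about these mechanisms has a polynomial refutation.

## 6 Necessity of the Assumptions

**Proposition 6.1.**

1. *Without a.s. termination, no sound algorithm refutes all violations for programs satisfying the algorithm assumptions.*
2. *For a.s. terminating programs that violate DP, the least $D$ for which $\Psi_D$ is true has no computable bound in terms of the input.*
3. *Let $\nu$ be atomless with finite moments, but not determinate. For some $\delta>0$, there is a loop-free semialgebraic program sampling only from $\nu$ that violates $(0,\delta)$-DP and has no witness with polynomial $W_1,W_2$.*

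*Proof.* In each part the inputs are $x\in\{0,1\}$ and are similar to each other. In (1) and (2) take $\epsilon=\delta=0$.

(1) On input $0$, output $0$. On input $1$, simulate a given two-counter machine and output $0$ if it halts. This program violates DP exactly when the machine does not halt, and non-halting is not recursively enumerable.

(2) Draw a geometric number $t$ by coin tosses and simulate the machine for $t$ steps. Output $x$ if it has halted, and $0$ otherwise. This program terminates a.s. and violates DP exactly when the machine halts. A computable bound on $D$ would decide halting.

(3) Let $\nu'\ne\nu$ have the same moments. Choose a rational $t$ for which $p=\nu((-\infty,t])$ differs from $p'=\nu'((-\infty,t])$. Choose rationals $q\in(0,1)$ and $\delta$ with $|q-p'|<\delta<|q-p|$. On input $0$, the program samples $z\sim\nu$ and outputs the bit $[z\le t]$. On input $1$, it outputs a bit that is $1$ with probability $q$.

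This program violates $(0,\delta)$-DP, but satisfies it once $\nu$ is replaced by $\nu'$. A witness with polynomial $W_i$ would survive this replacement, because (L3) covers all real outcomes and (L4) depends only on moments. That would contradict soundness. ∎

## 7 Related Work

*Static analysis methods.* The closest work is [1], which builds on the expectation martingales of [2]. We keep its plan of synthesizing the inputs, the test function and two certificates together. Barthe et al. [4] decide DP for a class of programs with finite inputs and outputs and restricted loops. Bhusal et al. [5] also provide verification for their loop-free class. CheckDP [6] produces counterexamples but has no completeness guarantee.

*Dynamic analysis methods.* StatDP [7] and DP-Sniper [8] search for violations by running the mechanism. They need only black-box access, and their conclusions are statistical.

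*Martingale-based probabilistic program analysis.* With $J=S$, the function $1-W$ is essentially a reach-avoid supermartingale [9]. Completeness theorems are known for quantitative termination [11], for reach-avoid properties [12], and for $\omega$-regular properties on countable state spaces [13]. They allow general functions as certificates. Xue and Ong [12] use Fatou's lemma to obtain lower semicontinuity under continuous dynamics. We use the same device at generic points of discontinuous dynamics. Kordabad et al. [14] show that polynomial certificates for almost-sure reachability can fail to exist for polynomial systems. Outside the martingale setting, Beutner, Ong and Zaiser [15] prove completeness of interval bounds under hypotheses that let intervals separate the branches.

*Mathematical tools.* Generic points are a standard tool in o-minimal geometry. Lemma A.4 adapts Perron's method from potential theory. The one-variable step of Lemma A.5 is classical and goes back to M. Riesz [21]. Parity implements a known family of discrete distributions with lognormal moments [22].

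## 8 Conclusion

We gave a proof rule for refuting $(\epsilon,\delta)$-DP whose polynomial witnesses are complete for a.s. terminating semialgebraic programs with admissible noise. With rational data and computable moments, this gives an algorithm that refutes every violation. It remains open whether natural subclasses admit useful degree bounds, and whether the constraints can be solved efficiently in practice.

## Appendix A: Proof of Theorem 4.3

Let $s_0=(\ell_{in},\mathbf x)$. Identify locations with integers, so that $S\subseteq\mathbb R^{n+1}$. Fix finitely many symbols of $\mathcal R$ and finitely many real constants that suffice to define the guards, the updates and $A$. Call a set or map *named* if it is definable from these and the ordered field operations, with no further parameters. There are only countably many named sets.

We use the following properties of o-minimal dimension [16, Chapter 4]. Dimension is monotone, and the dimension of a finite union is the maximum of the dimensions. Projections do not increase dimension, and $\dim(Y\times\mathbb R)=\dim Y+1$. Further, for nonempty definable $Z$:

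- **(D1)** $\dim(\overline Z\setminus Z)<\dim Z$.
- **(D2)** If $Z\subseteq\mathbb R^m\times\mathbb R$, the set of $u$ whose fibre $Z_u$ is infinite has dimension less than $\dim Z$.

A fibre is infinite exactly when it contains an interval, so the set in (D2) is named if $Z$ is.

### A.1 Generic points and carriers

The *rank* $\operatorname{rk}(p)$ of a point $p$ is the least dimension of a named set containing it. The set $\{\operatorname{rk}\le e\}$ is a countable union of definable sets, so it is Borel.

**Lemma A.1.**

(a) *If $X,Y$ are named, $p\in X\cap Y$ and $\dim X=\operatorname{rk}(p)$, then $Y$ contains a neighbourhood of $p$ in $X$.*

(b) *Let $u\in\mathbb R^m$. Then $\operatorname{rk}(u,z)\ge\operatorname{rk}(u)$ for all $z\in\mathbb R$, and the inequality is strict for all but countably many $z$.*

*Proof.* (a) Otherwise $p\in\overline Z\setminus Z$ for $Z=X\setminus Y$. By (D1), this named set has dimension less than $\operatorname{rk}(p)$, which is impossible.

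(b) The first claim follows by projection. For the second, let $Z\subseteq\mathbb R^{m+1}$ be named with $\dim Z\le\operatorname{rk}(u)$. By (D2), the fibre $Z_u$ is finite. The inequality is strict for every $z$ outside these countably many finite fibres. ∎

By (D1), every point $p$ lies in a closed named set of dimension $\operatorname{rk}(p)$. If $\mathcal R$ is the real field, this set can be taken to be algebraic. Indeed, the named sets are then the semialgebraic sets over the real closure $k$ of the field generated by the chosen constants. Each such set lies in an algebraic set over $k$ of the same dimension [17, §2.8 and Chapter 5].

A *carrier* is a nonempty closed named set $X\subseteq\{\ell\}\times\mathbb R^n$, for some $\ell$, subject to the following requirements.

- Suppose $\ell$ is the landing location of a sample from $\nu$, and write the sampled coordinate last. If $\nu$ is atomless, then $X=\{\ell\}\times Y\times\mathbb R$ for some $Y$. If $\nu$ is integer-valued, then $X=\{\ell\}\times Y\times\{z\}$ for some $Y$ and some $z\in\mathbb Z$.
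- If $\mathcal R$ is the real field, then $X$ is algebraic.

We say that $X$ *carries* $s$ if $s\in X$ and $\dim X=\operatorname{rk}(s)$.

**Lemma A.2.** *There is a finite family $\mathcal X$ of carriers such that, with probability greater than $c$, the run from $s_0$ terminates with output in $A$ and each of its states is carried by a member of $\mathcal X$.*

*Proof.* Every state outside the landing locations has a carrier, by the observation above.

A state of the run at a landing location has the form $(\ell,u,z)$, where $u$ is determined by the previous state and $z$ is a fresh sample from $\nu$. Choose a closed named set $Y\ni u$ of dimension $\operatorname{rk}(u)$, algebraic if $\mathcal R$ is the real field, and apply Lemma A.1(b). If $\nu$ is integer-valued, then $\{\ell\}\times Y\times\{z\}$ carries the state. If $\nu$ is atomless, then $\{\ell\}\times Y\times\mathbb R$ carries it for all but countably many $z$, hence almost surely.

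So almost surely every state of the run has a carrier. Enumerate the carriers, and let $E_N$ be the event in the statement when $\mathcal X$ consists of the first $N$ of them. A terminating run visits finitely many distinct states, so $\mathbb P[E_N]\uparrow\mu_{\mathbf x}(A)>c$. ∎

Fix this family. For $0\le e<n$, let $X_e$ be the union of its members of dimension $e$, and put $X_n=S$. Each $X_e$ is closed and named. Define

$$\Gamma_e=\{s\in X_e:\operatorname{rk}(s)=e\},\qquad\Gamma=\Gamma_0\cup\dots\cup\Gamma_n .$$

Every state carried by a member of $\mathcal X$ belongs to $\Gamma$.

**Lemma A.3** (Local stability). *For each $s\in\Gamma_e$ there are a set $U_s\ni s$, open in $X_e$, and a number $r_s>0$ with the following properties.*

(a) *$U_s$ lies at the location of $s$ and is disjoint from $X_0,\dots,X_{e-1}$. If $s$ is terminal with output in $A$, then so is every state of $U_s$.*

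(b) *If $s$ is non-terminal, the same transition is enabled throughout $U_s$. For every outcome $\omega$, we have $|y^\omega-s^\omega|\le1$ for $y\in U_s$, and $y^\omega\to s^\omega$ as $y\to s$ in $U_s$.*

(c) *If $s$ is non-terminal, then for all $y\in U_s$, all outcomes $\omega$ and all $i$,*

$$s^\omega\in X_i\implies y^\omega\in X_i,\qquad s^\omega\notin X_i\implies\operatorname{dist}(y^\omega,X_i)\ge r_s .$$

*Proof.* By Lemma A.1(a), every named set containing $s$ contains a neighbourhood of $s$ in $X_e$. We shrink $U_s$ finitely many times.

For $i<e$, the closed set $X_i$ misses $s$ because $\operatorname{rk}(s)=e$. Together with the fact that $A$ and the guards are named, this gives (a) and the first claim of (b).

For a sampling transition, $|y^\omega-s^\omega|\le|y-s|$. For any other transition, there are finitely many outcomes and each map $y\mapsto y^\omega$ is named. The preimage of a rational open ball containing $s^\omega$ is named and contains $s$, so it contains a neighbourhood of $s$ in $X_e$. This proves (b).

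For (c), first fix $i$ and an outcome $\omega$ that is a location or an integer, so that $y\mapsto y^\omega$ is named. If $s^\omega\in X_i$, the named set $\{y:y^\omega\in X_i\}$ contains a neighbourhood of $s$ in $X_e$. If $s^\omega\notin X_i$, then (b) and the closedness of $X_i$ bound the distance away from zero near $s$.

Only finitely many such pairs $(i,\omega)$ need to be considered. The case $i=n$ is trivial, so let $i<n$.

- A non-sampling transition has finitely many outcomes.
- For an atomless sample, the form of the carriers makes $\operatorname{dist}(y^\omega,X_i)$ independent of $\omega$. It suffices to treat $\omega=0$.
- For an integer-valued sample, the sampled coordinate takes finitely many integer values on $X_i$ at the landing location. Every other integer $\omega$ gives $\operatorname{dist}(y^\omega,X_i)\ge1$ for all $y\in U_s$. ∎

### A.2 A certificate that is continuous on compact pieces

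Let $G_e=\bigcup_{s\in\Gamma_e}U_s$. This set is open in the closed set $X_e$, so it is a locally compact separable metric space. By Lemma A.3(a), the sets $G_0,\dots,G_n$ are pairwise disjoint.

Let $\mathcal H$ be the set of functions $w:S\to[0,1]$ that vanish outside $\bigcup_eG_e$ and whose restriction to each $G_e$ is continuous with compact support. Let $\mathcal F$ consist of those $w\in\mathcal H$ such that:

- $w$ vanishes at terminal states whose output is not in $A$;
- for some $\eta>0$, we have $Pw\ge w+\eta$ at all non-terminal states where $w>0$.

**Lemma A.4.** *Some $w\in\mathcal F$ satisfies $w(s_0)>c$.*

*Proof.* The family $\mathcal F$ contains $0$. It is closed under pairwise maxima, since $P$ is monotone and we may take the smaller of the two values of $\eta$.

Let $v$ be the pointwise supremum of $\mathcal F$. For each $e$ and each rational $a$, the set $\{v>a\}\cap G_e$ is the union of the relatively open sets $\{w>a\}\cap G_e$ with $w\in\mathcal F$. By the Lindelöf property, countably many of these suffice. So $v$ is the supremum of a countable subfamily. Taking running maxima gives $w_1\le w_2\le\cdots$ in $\mathcal F$ with $w_m\uparrow v$. In particular, $v$ is Borel.

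*Claim 1: $v(s)=1$ if $s\in\Gamma$ is terminal with output in $A$.* Take $b\in\mathcal H$ supported in $U_s$ with $b(s)=1$. By Lemma A.3(a), $b\in\mathcal F$.

*Claim 2: $v(s)\ge Pv(s)$ if $s\in\Gamma$ is non-terminal.* We may assume $Pv(s)>0$. Let $0<a<a'<Pv(s)$. By monotone convergence, some $w\in\mathcal F$ has $Pw(s)>a'$.

Consider an outcome $\omega$ with $w(s^\omega)>0$, say $s^\omega\in G_i$. As $y\to s$ in $U_s$, Lemma A.3 gives $y^\omega\in X_i$ and $y^\omega\to s^\omega$. Since $G_i$ is open in $X_i$, it follows that $w(y^\omega)\to w(s^\omega)$. The law of $\omega$ is the same throughout $U_s$, so Fatou's lemma gives

$$\liminf_{y\to s,\ y\in U_s}Pw(y)\ge Pw(s)>a'.$$

Hence $Pw>a'$ on a neighbourhood $V$ of $s$ in $U_s$.

Take $b\in\mathcal H$ supported in $V$ with $b\le a=b(s)$, and put $w'=\max(w,b)$. Let $y$ be non-terminal with $w'(y)>0$. If $w'(y)=w(y)$, then $Pw'(y)\ge w'(y)+\eta$, where $\eta$ is the constant of $w$. Otherwise $y\in V$, and $Pw'(y)>a'\ge w'(y)+(a'-a)$. Since $b$ vanishes at terminal states, $w'\in\mathcal F$. Thus $v(s)\ge a$, and letting $a\uparrow Pv(s)$ proves the claim.

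Let $p_t(s)$ be the probability that the run from $s$ stays in $\Gamma$ and terminates within $t$ steps with output in $A$. It vanishes outside $\Gamma$. The two claims give $v\ge p_t$ by induction on $t$. By Lemma A.2, $v(s_0)\ge\sup_tp_t(s_0)>c$. ∎

### A.3 Polynomial approximation from below

**Lemma A.5.** *Let $C\subseteq\mathbb R^m$ be compact and let $\beta>0$.*

(a) *Let $\nu$ be determinate, and let $h\ge0$ be continuous with compact support on $\mathbb R^m\times\mathbb R$. There is a polynomial $p$ with $p\le h$ everywhere and $\int(h-p)(u,z)\,\nu(dz)\le\beta$ for all $u\in C$.*

(b) *Let $h\ge0$ be continuous with compact support on $\mathbb R^m$. There is a polynomial $p$ with $p\le h$ everywhere and $h-p\le\beta$ on $C$.*

*Proof.* We first prove (a) for $m=0$, so that $h$ is a function of $z$ alone. On the space of continuous functions of polynomial growth, define the finite sublinear functional

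$$N(\psi)=\inf\Big\{\int p\,d\nu:\ p\text{ a polynomial},\ p\ge\psi\text{ on }\mathbb R\Big\}.$$

By the Hahn–Banach theorem, there is a linear functional $\Lambda\le N$ with $\Lambda(-h)=N(-h)$. It is positive, because $N(\psi)\le0$ for $\psi\le0$. It agrees with $\nu$ on polynomials, because $\Lambda(\pm p)\le\pm\int p\,d\nu$. By the Riesz representation theorem, it agrees with some measure $\nu'$ on compactly supported continuous functions.

Let $\chi_1\le\chi_2\le\cdots$ be continuous compactly supported functions into $[0,1]$ with $\chi_R=1$ on $[-R,R]$. Since $|z^k(1-\chi_R)|\le z^{2k+2}/R^{k+2}$, positivity of $\Lambda$ gives

$$\int z^k\chi_R\,d\nu'\longrightarrow\int z^k\,d\nu\qquad(R\to\infty).$$

By monotone convergence for even $k$, and then dominated convergence for odd $k$, the measure $\nu'$ has the moments of $\nu$. Hence $\nu'=\nu$, and $N(-h)=-\int h\,d\nu$. This is the claim for $m=0$.

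For general $m$, choose $\rho>0$ with $|u|\le\rho$ on $C$, and let $Q=[-2\rho,2\rho]^m$. Let $B_\alpha$ be the tensor Bernstein basis on $Q$, with nodes $u_\alpha$. These polynomials are non-negative on $Q$ and sum to $1$. Since $h$ is uniformly continuous, a basis of high enough order satisfies

$$\Big|\sum_\alpha B_\alpha(u)h(u_\alpha,z)-h(u,z)\Big|\le\beta/4\quad\text{on }Q\times\mathbb R .$$

By the case $m=0$, choose polynomials $p_\alpha\le h(u_\alpha,\cdot)$ with $\int(h(u_\alpha,\cdot)-p_\alpha)\,d\nu\le\beta/4$. Put

$$q(u,z)=\sum_\alpha B_\alpha(u)p_\alpha(z)-\beta/4 .$$

Then $q\le h$ on $Q\times\mathbb R$, and $\int(h-q)(u,z)\,\nu(dz)\le3\beta/4$ for $u\in Q$.

Choose $M>0$ and $a\in\mathbb N$ with $|q(u,z)|\le M(1+|u|^2)^a(1+z^2)^a$ everywhere. For a large integer $t$, set

$$p(u,z)=q(u,z)-\Big(\frac{|u|^2}{2\rho^2}\Big)^t(1+z^2)^a .$$

If $|u|\le2\rho$, then $p\le q\le h$. If $|u|\ge2\rho$, the base of the $t$-th power is at least $2$, so $p\le0\le h$ as soon as $t\ge a$ and $2^{t-a}\ge M(1+2\rho^2)^a$. For $u\in C$, the subtracted term has integral at most $2^{-t}\int(1+z^2)^a\,d\nu$, which is below $\beta/4$ for large $t$. This proves (a).

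For (b), apply (a) to $h(u)\chi_1(z)$ and the point mass at $0$, and then set $z=0$. ∎

### A.4 Construction of the LSM

Take $w$ from Lemma A.4, with its constant $\eta$. Let $K_e\subseteq G_e$ be the compact support of $w|_{G_e}$, and let $K=\bigcup_eK_e$. Cover each $K_e$ by finitely many sets $U_s$ with $s\in\Gamma_e$.

Choose $r>0$ below all the corresponding numbers $r_s$, and so small that the open sets

$$O_e=\{y\in S:\operatorname{dist}(y,K_e)<r\}$$

have pairwise disjoint closures. By Lemma A.3(c), for every non-terminal $y\in K$, every outcome $\omega$ and every $i$,

$$y^\omega\in O_i\implies y^\omega\in X_i . \tag{3}$$

By Lemma A.3(b), the successors of non-terminal states of $K$ under non-sampling transitions form a bounded set. Let $C\subseteq S$ be a compact set containing them and $s_0$.

*The predicate $J$.* For each $e<n$, the Weierstrass theorem gives a polynomial function $\sigma_e$ on $S$ that is negative on $\overline{O_e}$ and positive on $\overline{O_i}$ for all $i\ne e$. Put

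$$J=\bigcap_{e<n}\big(\{\sigma_e\ge0\}\cup X_e\big).$$

This set is definable, and

$$J\cap O_e=X_e\cap O_e\qquad(0\le e\le n). \tag{4}$$

If $\mathcal R$ is the real field, then at each location $X_e$ is the zero set of a polynomial $q_e\ge0$. In that case $J$ is the conjunction of the $n$ inequalities $\sigma_eq_e\ge0$.

*The function $W$.* The function $w\mathbf 1_{G_e}$ is continuous on $X_e$, because its support is a compact subset of the relatively open set $G_e$. It vanishes on $S\setminus O_e$. It is therefore continuous on the closed set $X_e\cup(S\setminus O_e)$, and the Tietze theorem extends it from that set to a continuous function $h_e:S\to[0,1]$. The sum $h=\sum_eh_e$ is continuous with compact support, and

$$h\ge w\ \text{ on }S,\qquad h=w\ \text{ on each }X_e\cap O_e,\qquad h=0\ \text{ outside }\textstyle\bigcup_eO_e . \tag{5}$$

Let $\beta=\frac12\min(\eta,\,w(s_0)-c)$. We choose a polynomial $W\le h$ separately at each location.

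- At a landing location, use Lemma A.5(a) with the corresponding sampling distribution and the projection of $K$ to the unsampled coordinates.
- At every other location, use Lemma A.5(b) to get $W\ge h-\beta$ on the part of $C$ at that location.

A landing location is not initial and is entered only by its own sampling transition. Therefore

$$W(s_0)\ge h(s_0)-\beta,\qquad PW\ge Ph-\beta\ \text{ at non-terminal states of }K. \tag{6}$$

The set $\{W>0\}$ is contained in $\bigcup_eO_e$, so it is bounded.

*Verification.* We check that $(W,J,\eta/2)$ is an LSM for $A$. Let $y$ be active. Then $y\in O_e$ for some $e$, and $y\in X_e$ by (4). By (5),

$$0<W(y)\le h(y)=w(y)\le1 .$$

This gives (L1) and $y\in K$. It also gives (L2), because $w\in\mathcal F$.

Now let $y$ be non-terminal. If $W(y^\omega)>0$, then $y^\omega\in O_i$ for some $i$. By (3) and (4), $y^\omega\in J$, which is (L3). By (5) and (6),

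$$PW(y)\ge Ph(y)-\beta\ge Pw(y)-\beta\ge w(y)+\eta-\beta\ge W(y)+\eta/2,$$

which is (L4).

Finally, $w(s_0)>0$, so $s_0\in K_e\subseteq X_e\cap O_e\subseteq J$ for some $e$. Moreover $W(s_0)\ge w(s_0)-\beta>c$. The LSM therefore certifies $c$ on $\mathbf x$. ∎

## Appendix B: Proofs of Theorem 4.5 and Corollary 4.7

Write $\mu_i=\mu_{\mathbf x^i}$.

*Soundness.* Let $A=\{f>0\}$. By Lemma 4.2,

$$\mu_1(A)\ge W_1(\ell_{in},\mathbf x^1),\qquad\mu_2(A)\le1-\mu_2(A^c)\le1-W_2(\ell_{in},\mathbf x^2).$$

So (R4) shows that (1) fails.

*Completeness.* Suppose that (1) fails for similar inputs $\mathbf x^1,\mathbf x^2$ and a Borel set $A$. By a.s. termination,

$$\mu_1(A)>e^\epsilon(1-\mu_2(A^c))+\delta .$$

In particular, $\mu_1(A)$ and $\mu_2(A^c)$ are positive. By inner regularity, there are compact sets $C_1\subseteq A$ and $C_2\subseteq A^c$, and numbers $0<c_i<\mu_i(C_i)$, such that

$$c_1>e^\epsilon(1-c_2)+\delta .$$

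By the Weierstrass theorem, some polynomial $f$ is positive on $C_1$ and negative on $C_2$. Put $B_1=\{f>0\}$ and $B_2=\{f\le0\}$, so that $c_i<\mu_i(B_i)$. It suffices to find, for each $i$, an LSM for $B_i$ that certifies $c_i$ on $\mathbf x^i$.

If the pCFG is tame, Theorem 4.3 provides LSMs of the required form. This proves part 3.

For part 2, let $v_t(s)$ be the probability of terminating from $s$ within $t$ steps with output in $B_i$. Choose $t_0$, and then $\eta>0$, with $v_{t_0}(\ell_{in},\mathbf x^i)-\eta t_0>c_i$. Put $J=S$ and

$$W=\sup_{t\ge0}\,(v_t-\eta t).$$

Then $0\le W\le1$ and $W(\ell_{in},\mathbf x^i)>c_i$. At terminal states, $W$ is the indicator that the output lies in $B_i$. At a non-terminal state, $v_0=0$, and for $t\ge1$,

$$v_t-\eta t=P\big(v_{t-1}-\eta(t-1)\big)-\eta\le PW-\eta .$$

So (L4) holds wherever $W>0$, and $(W,S,\eta)$ is the required LSM. ∎

*Proof of Corollary 4.7.* Suppose that the stated data exist. The sets $B_i=\{|f-i|<\frac12\}$ are disjoint. By Lemma 4.2, $\mu_1(B_i)\ge a_i$ and $\mu_2(B_i)\le1-\sum_{j\ne i}b_j$. Applying (2) to the $B_i$ and the complement of their union gives $D_\alpha(\mu_1\|\mu_2)>\epsilon$.

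Conversely, choose similar inputs and a partition $A_1,\dots,A_m$ whose sum in (2) exceeds $e^{(\alpha-1)\epsilon}$. For $\gamma>0$, choose compact sets $C_i\subseteq A_i$ with $(\mu_1+\mu_2)(A_i\setminus C_i)<\gamma$. Choose a polynomial $f$ with $|f-i|<\frac12$ on each $C_i$. Put

$$a_i=\max(0,\mu_1(A_i)-\gamma),\qquad b_i=\max(0,\mu_2(A_i)-\gamma).$$

Then $\sum_jb_j<1$, and Theorem 4.3 certifies all the nonzero values. As $\gamma\to0$, we have $a_i\to\mu_1(A_i)$ and $1-\sum_{j\ne i}b_j\to\mu_2(A_i)$. The lower limit of the sum in the corollary is therefore at least the sum of the partition, so a small $\gamma$ suffices. ∎

## Appendix C: Proof of Proposition 2.1

*Parity.* An attempt beginning at `start` leaves the loop normally with counter value $j$ with probability

$$\frac12\prod_{i<j}\Big(\frac12\cdot2^{-i}\Big)=2^{-1-j(j+1)/2}.$$

Each attempt is a.s. finite and succeeds with probability at least $\frac12$, so the program terminates a.s.

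The output is $2^k$, where $k$ is the unique member of $\{j,-1-j\}$ with the parity of $x$. The map $j\mapsto k$ is a bijection from $\{0,1,2,\dots\}$ onto the integers of that parity, and $k(k+1)=j(j+1)$. Hence, for a constant $\kappa$ independent of $x$ and every integer $m\ge0$,

$$\mathbb E_x[\mathit{out}^m]=\kappa\sum_{k\equiv x\ (\mathrm{mod}\ 2)}2^{k(2m-1-k)/2}<\infty .$$

The substitution $k\mapsto2m-1-k$ preserves the summand and changes the parity. So $\mathbb E_0[f]=\mathbb E_1[f]$ for every polynomial $f$.

A witness of [1] implies $\mathbb E_{x^1}[f]>e^\epsilon\,\mathbb E_{x^2}[f]$ by [1, Section 4]. This is impossible when $f$ is a polynomial that is non-negative on the reachable outputs.

*Tie.* Fix either value of $x$. The states at $l_4$ with $\mathit{out}=0$ and $0<z<1$ are reachable, and from them the program terminates without changing $\mathit{out}$. The conditions of [1] therefore give $L_f\le0\le U_f$ at these states. By continuity, the same holds for all $z\in[0,1]$.

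No earlier transition changes $\mathit{out}$, so these inequalities propagate back to the reachable states at $l_3$, $l_2$ and $l_1$. The final condition of the witness then implies $f(0)>e^\epsilon f(0)$, which contradicts $f(0)\ge0$. ∎

## Appendix D: Proof of Theorem 5.1

*Soundness.* Each change in Step 2 strengthens the corresponding condition. For the first change, this uses $1-W_2(\ell_{in},\mathbf x^2)\ge0$, which follows from (L1). So every solution is a witness, and Theorem 4.5(1) applies. The solution set is semialgebraic over $\mathbb Q$. If it is nonempty, it contains a real algebraic point, which can be computed by quantifier elimination [17, 20].

*Completeness.* Take a witness from Theorem 4.5(3). For all large $D$, the following hold.

- All its polynomials have degree at most $D$.
- The strict inequality (R4) holds with the rational approximation of $e^\epsilon$.
- We have $W_i\le0$ whenever some variable exceeds $D$ in absolute value. So the additional instances of (L3) are vacuous.
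- Varying the moments within their intervals changes $PW_i$ by at most $\eta_i/2$ at active states. Indeed, only a fixed finite number of the coefficients $c_k$ are nonzero, and they are bounded on the bounded set $\{W_i>0\}$.

The witness, with each $\eta_i$ halved, then satisfies the constraints of $\Psi_D$.

*Complexity.* For fixed $D$, each template has $O(n^D)$ coefficients, so $\Psi_D$ has polynomial size. Sentences over the real field with a fixed number of quantifier blocks are decidable in polynomial space [20].

*Other o-minimal structures.* Enumerate all pairs consisting of a degree $D$ and a tuple of formulas $\psi_{i,\ell}(\mathbf x;\mathbf a)$ over $\mathcal R$. Use $\psi_{i,\ell}$ as the template for $J_i$ at $\ell$, with the parameters $\mathbf a$ as further unknowns. Step 2 then produces a sentence of $\mathcal R$, which can be decided by assumption. Report a violation if it is true.

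Soundness is unchanged. By Theorem 4.5(3), if an a.s. terminating pCFG violates DP, then some tuple of formulas defines the predicates of a witness. The completeness argument above shows that the sentence for this tuple is true for all large $D$. ∎
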